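\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cc}{\textsc{CongestedClique}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Faster Congested Clique Counting via Shared Seeds and Random Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobel (arXiv 2025) showed how to advance $n$ copies of the distributed Metropolis-Hastings chain by one step in $O(n^{1/3})$ \cc{} rounds. As a consequence, the $q$-colorings of a graph of maximum degree $\Delta$ can be counted within a factor $1\pm\epsilon$ in $\tO(n^{1/3}/\epsilon^2)$ rounds when $q\ge\alpha\Delta$ for a constant $\alpha>2$. We reduce this to $\tO(1+n^{-1/6}/\epsilon)$ rounds, which is polylogarithmic for every $\epsilon\ge n^{-1/6}$. Using a recent mixing theorem (Boban et al., arXiv 2026), we also obtain $\tO(1/\epsilon^2)$ rounds for every constant $\alpha>1$. For the hardcore model with fugacity a constant factor below the uniqueness threshold, polylogarithmically many rounds suffice for every $\epsilon\ge n^{-1/2}$.

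We also remove the factor $n^{1/3}$ from the simulation itself, provided that the chain mixes in polylogarithmic time and adjacent vertices know each other's vertex weights. In that case $n$ nearly $k$-wise independent samples take $\tO(k)$ rounds, and ratios of partition functions of local Gibbs distributions take $\tO(1/\epsilon^2)$ rounds. As usual in this model, local computation is free, and $1/\epsilon$ and the number of labels are at most polynomial in $n$.
\end{abstract}

\section{Introduction}
Counting the colorings or independent sets of a graph exactly is \#P-hard, so one usually asks for an \emph{$\epsilon$-approximation}: a number that is within a factor $1\pm\epsilon$ of the true value with probability at least $3/4$. Since the work of Jerrum, Valiant, and Vazirani \cite{JVV}, the main route to such an estimate has been random sampling. For a Gibbs distribution on $n$ vertices, $\tO(n/\epsilon^2)$ independent samples are enough, and they can be requested all at once \cite{HKLYZ}.

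Sobel \cite{Sobel} brought this method to the \cc{}. The main theorem of that paper advances $n$ copies of the distributed Metropolis-Hastings chain by one step in $O(n^{1/3})$ rounds, by dividing the (vertex, vertex, chain) triples among the machines as in matrix multiplication. This gives $\tO(n^{1/3}/\epsilon^2)$ round counting algorithms, most notably for $q$-colorings with $q\ge\alpha\Delta$ and $\alpha>2$. We know of no later improvement. Sobel asks whether the samples can be drawn faster, and whether the dependence on $\epsilon$ can be reduced.

We make progress on both questions. For the first, we use the fact that the proposals of the chain do not depend on its state. A vertex can therefore announce its proposals for all $n$ chains by sending one short seed. We show that, from a suitable starting state, fast mixing then leaves each vertex with only a few neighbors to ask about in each chain. For the second question we stop sampling labelings altogether. Each machine learns a random induced subgraph and evaluates every term of an expansion of $\ln Z$ that this subgraph determines. A sequence of correction phases then cancels the leading sampling errors.

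\subsection{Main Results}
Throughout, $1/\epsilon$, the number of labels, and the values of the Hamiltonian are at most polynomial in $n$. A Markov random field has \emph{shared vertex weights} if every vertex knows the vertex weight functions of its neighbors. This holds for the Potts and hardcore models, and it can be arranged in $\tO(1)$ rounds whenever these functions have descriptions of polylogarithmic length. The other terms are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:sim}
Consider a pairwise Markov random field with shared vertex weights and a given feasible labeling. Suppose its distributed Metropolis-Hastings chain mixes in $\tau=\mathrm{polylog}(n)$ steps. For every $k\le n$ and every constant $\kappa$, we can compute $n$ labelings in $\tO(k)$ rounds such that any $k$ of them are within total variation distance $n^{-\kappa}$ of $k$ independent samples. After the setup, one transition of all $n$ chains takes $O(\tau\log^2 n)$ rounds. With a public random string, $\tO(1)$ rounds suffice even for $k=n$.
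\end{theorem}

The simulation in \cite{Sobel} allows arbitrary states and private vertex weights, and it gives full independence from private coins. Theorem~\ref{thm:sim} gives up these features in exchange for the factor $n^{1/3}$. Pairwise independence turns out to be enough for counting.

\begin{corollary}\label{cor:count}
Consider a local Gibbs distribution with shared vertex weights, and let $0\le\beta_1<\beta_2\le\infty$. Suppose the chain mixes in $\mathrm{polylog}(n)$ steps at every finite $\beta\in[\beta_1,\beta_2]$. Then $Z(\beta_2)/Z(\beta_1)$ can be $\epsilon$-approximated in $\tO(1/\epsilon^2)$ rounds.
\end{corollary}

For colorings, we can also nearly halve the number of colors. This result relies on a recent preprint of Boban et al.\ \cite{Boban}, quoted as Theorem~\ref{thm:boban}. Our other results do not use it.

\begin{theorem}\label{thm:few}
For every constant $\alpha>1$ and $q\ge\alpha\Delta$, the number of proper $q$-colorings can be $\epsilon$-approximated in $\tO(1/\epsilon^2)$ rounds.
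\end{theorem}

Our strongest bounds improve the dependence on $n$ and $\epsilon$ together. Let $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$ be the uniqueness threshold of the hardcore model.

\begin{theorem}\label{thm:fast}\leavevmode
\begin{enumerate}
\item[(a)] For every constant $\alpha>2$ and $q\ge\alpha\Delta$, the number of proper $q$-colorings can be $\epsilon$-approximated in $\tO(1+n^{-1/6}/\epsilon)$ rounds. The same holds for the antiferromagnetic Potts partition function at any $\beta\ge0$.
\item[(b)] For every constant $\alpha<1$, $\Delta\ge3$, and $\lambda\le\alpha\lambda_c(\Delta)$, the hardcore partition function can be $\epsilon$-approximated in $\tO(1+(n\epsilon^2)^{-1/4})$ rounds.
\end{enumerate}
\end{theorem}

At $\epsilon=n^{-1/6}$, part (a) replaces $\tO(n^{2/3})$ rounds by $\tO(1)$. Part (b) improves the $\tO(1/\epsilon^2)$ bound of \cite{Sobel}, which covers the smaller range $\lambda\le\alpha/(\Delta-1)$. Both parts use superpolynomial local computation, which the model permits.

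\subsection{Related Work}
The distributed Metropolis-Hastings chain comes from \cite{FSY,FG,FHY18}. Recent annealing algorithms \cite{HKLYZ,GLYYZ} save logarithmic factors in the number of samples. They do not affect the cost of drawing the samples, and the factor $1/\epsilon^2$ is necessary for black-box annealing (see \cite{HKLYZ}).

Feng, Hayes, and Yin \cite{FHY21} exchange the proposals of a single chain in advance, and we use their dependency path argument in Section~\ref{sec:few}. Describing many color trials by a short hash function is familiar from distributed coloring \cite{HNT}. Our estimators in Sections~\ref{sec:count} and~\ref{sec:few} are forms of thermodynamic integration \cite{GM}. The first has a schedule in the style of \cite{BSVV}, and the second adds edges as in \cite{Jerrum}.

Random induced subgraphs have been used to find and count triangles \cite{DLP,BELMR}, and to estimate free energies at much coarser accuracy \cite{JKM}. Our correction phases are iterated control variates, similar in spirit to the debiasing protocol of \cite{GMRSW}. The expansion they are applied to is Barvinok's \cite{Barvinok}, and its relation to small induced subgraphs is due to Patel and Regts \cite{PR}. The appendices adapt the recursions of Gamarnik and Katz \cite{GK} and Weitz \cite{Weitz}, and the zero-freeness arguments built on them \cite{LSS,PetersRegts,BBP}. Yin and Zhang \cite{YZ} use a blank label and degree-independent zero-free regions to count sequentially in the parameter ranges of Theorem~\ref{thm:fast}. We need a different kind of region, in which single coordinates may be of order $\Delta$.

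\section{Technical Preliminaries}\label{sec:prelim}
\subsection{Congested Clique}
There is one machine for each vertex of the input graph $G=(V,E)$, and it knows the edges at that vertex. In a round, each machine may send a word of $O(\log n)$ bits to every other machine. Local computation is free, and randomness is private unless stated otherwise. If every machine sends and receives $O(nR)$ words, they can be delivered in $O(R)$ rounds \cite{Lenzen}. One machine can collect all of $G$ in $\Delta$ rounds. Global parameters, including $\Delta$ and the bound on the mixing time, are known to everyone.

A quantity is \emph{negligible} if it can be made at most $n^{-\kappa}$, for any desired constant $\kappa$, by adjusting other constants. An event holds \emph{w.h.p.} if its complement has negligible probability. We assume that $n$ is large and $\epsilon\le1$. To obtain an $\epsilon$-approximation, it suffices to estimate the logarithm within $\epsilon/2$.

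\subsection{Markov Random Fields and Local Gibbs Distributions}
A pairwise Markov random field over an alphabet $\mathcal A$ is a distribution
\[
\mu(x)\propto\prod_{v\in V} b_v(x_v)\prod_{uv\in E}A_{uv}(x_u,x_v),\qquad x\in\mathcal A^V,
\]
with nonnegative weights. Vertex $v$ knows $b_v$, and both $u$ and $v$ know $A_{uv}$. We scale so that $b_v$ is a probability distribution and $\max A_{uv}=1$, and we write $C_{uv}=1-A_{uv}$. The labelings in the support $\mathcal S$ of $\mu$ are \emph{feasible}.

\begin{definition}[Local Gibbs distribution, after \cite{Sobel}]
Let $\mathcal S\subseteq\mathcal A^V$ be defined by constraints on vertices and edges, and suppose some element of $\mathcal S$ can be found in $O(\log n)$ rounds. Let $H(x)=\sum_vH_v(x_v)+\sum_{uv}H_{uv}(x_u,x_v)$, where $H$ and its terms take values in $\{0,\dots,h\}$. Put $Z(\beta)=\sum_{x\in\mathcal S}\e^{-\beta H(x)}$ and $\mu_\beta(x)=\e^{-\beta H(x)}/Z(\beta)$. We define $Z(\infty)$ as a limit.
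\end{definition}

We may assume that every term has minimum $0$ over its allowed arguments. Subtracting the minima multiplies $Z(\beta)$ by a known factor, and if some minimum is positive then $Z(\infty)=0$. The field associated with $\mu_\beta$ has $b_v\propto\e^{-\beta H_v}$ and $A_{uv}=\e^{-\beta H_{uv}}$ on allowed arguments, and weight $0$ elsewhere.

In the antiferromagnetic Potts model, $\mathcal S=[q]^V$ and $H$ counts monochromatic edges, so $Z(\infty)$ is the number of proper colorings. The hardcore partition function is $\sum_I\lambda^{|I|}$, summed over independent sets $I$.

\subsection{Distributed Sampling}
The distributed Metropolis-Hastings chain has a fixed parameter $p$. From a state $X\in\mathcal S$, it moves as follows.
\begin{enumerate}
\item Each vertex $v$, independently with probability $p$, draws a proposal $\sigma_v\sim b_v$.
\item Each edge $uv$ tests those of the pairs $(\sigma_u,\sigma_v)$, $(\sigma_u,X_v)$, $(X_u,\sigma_v)$ that are defined. Every test has its own uniform coin in $[0,1]$. The test of $(a,c)$ fails if its coin is below $C_{uv}(a,c)$.
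\item A vertex accepts its proposal if no test on an incident edge fails.
\end{enumerate}
The chain stays in $\mathcal S$ and has stationary distribution $\mu$; see \cite{FSY,Sobel}. It \emph{mixes in $\tau$ steps} if, from every feasible start, its law after $\tau$ steps is within total variation distance $1/4$ of $\mu$. The distance is then negligible after $T=\Theta(\tau\log n)$ steps.

\subsection{Tapes and Seeds}\label{sec:tapes}
Each run of a chain in this paper is driven by $\tO(1)$ uniform numbers per vertex and per edge. We call these its \emph{tape}. The numbers are only compared with each other and with polynomially many thresholds, so w.h.p.\ their first $O(\log n)$ bits determine the run. Algorithms generate only these bits. In the analysis we append independent random bits.

To generate $n$ tapes, every vertex and every edge independently gets a \emph{seed}: a random polynomial of degree less than $k$ over a binary field whose elements have $\tO(1)$ bits. Its part of tape $i$ is the value of this polynomial at $i$. Each tape is exactly uniform, and any $k$ tapes are independent. Vertex seeds are broadcast. An edge seed is chosen by one endpoint and sent to the other. All of this takes $\tO(k)$ rounds. By a union bound, an event that holds w.h.p.\ for one run holds w.h.p.\ for all runs.

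\section{Our Results}
\subsection{Fast Simulation from a Common Start}\label{sec:sim}
Call a vertex $u$ \emph{frozen} if it has the same label $x_u^*$ in every feasible labeling. The \emph{load} of label $c$ at vertex $v$ is
\[
D_v(c)=\sum_{u\in N(v)}p\sum_a b_u(a)C_{uv}(a,c)+\sum_{\text{frozen }u\in N(v)}C_{uv}(x^*_u,c).
\]
Loads and frozen vertices appear only in the analysis. Suppose $v$ proposes $c$. The tests of $(\sigma_u,\sigma_v)$ for all neighbors $u$, and of $(X_u,\sigma_v)$ for frozen neighbors $u$, fail independently, with probabilities that sum to $D_v(c)$. Hence, from any feasible state,
\begin{equation}\label{eq:accept}
\Pr[v\text{ accepts}\mid v\text{ proposes }c]\le\e^{-D_v(c)}.
\end{equation}
In particular, w.h.p.\ every proposal accepted during $T$ steps has load $O(\log n)$.

An arbitrary starting state could conflict with such a proposal on many edges. The next lemma finds a start that does not. Call $x\in\mathcal S$ \emph{light} if
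\begin{enumerate}
\item[(i)] $\sum_{u\in N(v)}C_{uv}(x_u,c)\le O(T)\,(1+D_v(c))$ for all $v$ and $c$, and
\item[(ii)] $D_v(x_v)=O(\log n)$ for every $v$ that is not frozen.
\end{enumerate}

\begin{lemma}\label{lem:light}
If the chain mixes in $\tau$ steps, then its state after $T$ steps from any $y\in\mathcal S$ is light w.h.p.
\end{lemma}
\begin{proof}
Let $U$ be the set of non-frozen vertices $u$ with $\mu(X_u=y_u)\ge1/2$. If $u$ is neither frozen nor in $U$, then $\tau$ steps from any state leave it with label $y_u$ with probability at most $3/4$. So w.h.p.\ every such vertex accepts some proposal within $T$ steps.

For $u\in U$, imagine starting the chain at a feasible labeling that differs from $y$ at $u$. After $\tau$ steps, $u$ has label $y_u$ with probability at least $1/4$. By \eqref{eq:accept}, $\tau p\,b_u(y_u)\e^{-D_u(y_u)}\ge1/4$. Therefore
\[
D_u(y_u)\le\ln(4\tau)\qquad\text{and}\qquad p\,b_u(y_u)\ge 1/(4\tau).
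\]
The final label of a non-frozen vertex $u$ is thus either an accepted proposal, or $y_u$ with $u\in U$. This proves (ii).

In the sum in (i), frozen neighbors contribute at most $D_v(c)$. Neighbors $u\in U$ with label $y_u$ contribute at most $4\tau D_v(c)$. The rest is at most the sum of $C_{uv}(a,c)$ over all proposals $a$ made by neighbors $u$. This is a sum of independent $[0,1]$ variables with mean at most $TD_v(c)$. A Chernoff bound and a union bound over $v$ and $c$ give (i).
\end{proof}

\subsubsection{Algorithm}
\paragraph*{Initialization}
Run one copy of the chain for $T$ steps, communicating directly along the edges of $G$, and broadcast the result $x$. All $n$ runs start at $x$. Distribute fresh seeds as in Section~\ref{sec:tapes}. The \emph{candidates} of $u$ in a run are $x_u$ and all of its proposals in that run. The label of $u$ is always one of them. Since vertex weights are shared, every neighbor of $u$ can compute these candidates for every run.

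\paragraph*{Finding Suspects}
Suppose $v$ proposes $c$ in some step of some run. It can evaluate all its tests locally, except those of the form $(X_u,c)$. Call a neighbor $u$ a \emph{suspect} if the coin of this test is below $C_{uv}(a,c)$ for some candidate $a$ of $u$. The test certainly passes if $u$ is not a suspect.

\paragraph*{Updating Labels}
In each step, every vertex first sends its current label in run $i$ to machine $i$. Let $K=\Theta(T\log n)$. If $v$ has at most $K$ suspects in run $i$, it asks machine $i$ for their labels and performs the exact update. Otherwise it rejects its proposal. Every link carries $O(K)$ words, so the step takes $O(K)=O(\tau\log^2n)$ rounds.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Condition on $x$ being light, and fix a run. Let $W_v(c)$ be the sum of $C_{uv}(a,c)$ over all $u\in N(v)$ and all candidates $a$ of $u$. By (i) and the Chernoff bound in Lemma~\ref{lem:light}, w.h.p.
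\begin{equation}\label{eq:W}
W_v(c)\le O(T)\,(1+D_v(c))\qquad\text{for all }v,c.
\end{equation}
Given all proposals, the number of suspects for a proposal $c$ at $v$ is a sum of independent indicators with mean at most $W_v(c)$. So w.h.p.\ every proposal of load $O(\log n)$ has at most $K$ suspects. By \eqref{eq:accept}, w.h.p.\ the true chain on this tape rejects all other proposals. By induction over the steps, the algorithm then agrees with the true chain.

The true chains are $k$-wise independent given $x$, and each ends at negligible distance from $\mu$. The round count is $\tO(k)+O(TK)=\tO(k)$. With a public random string, we read $n$ independent tapes from it instead of using seeds.
\end{proof}

The runs may also use different fields, as long as $x$ is light for each of them.

\subsection{Counting from Pairwise Independent Runs}\label{sec:count}
We need one start to serve many temperatures, a way to estimate the Hamiltonian of each run, and an estimator that is a sum over the runs. Let $\Gamma=2\ln(n|\mathcal A|)$.

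\begin{lemma}\label{lem:transfer}
If $x$ is light at $\beta''$, then it is light, with larger constants, at every $\beta\in[(1-1/\Gamma)\beta'',\beta'']$.
\end{lemma}
\begin{proof}
Passing from $\beta$ to $\beta''$ multiplies each value of $C_{uv}$ by a factor in $[1,2]$. The weights $\e^{-\beta H_u(a)}$ and $\e^{-\beta''H_u(a)}$ are within a factor $\e$ if $\beta''H_u(a)\le\Gamma$. Otherwise both are at most $1/(n|\mathcal A|)$. The two normalizing constants of $b_u$ are at least $1$, so they are within a constant factor, and labels of the second kind add at most $1$ to any load. Thus $1+D_v(c)$ changes by at most a constant factor.
\end{proof}

\begin{lemma}\label{lem:energy}
Suppose $n$ runs use known finite inverse temperatures, each at least $n^{-O(1)}$, and $x$ is light at all of them. In $\tO(1)$ further rounds we can compute w.h.p., up to negligible rounding, a number $Y$ for each run. It depends only on $x$ and on that run's inverse temperature $\beta$ and tape. If $X$ is the final state of the run, then
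\[
\E[Y\mid X]=H(X),\qquad \E\Var(Y\mid X)=\tO(n)/\beta^2.
\]
\end{lemma}
\begin{proof}
Say that $v$ has \emph{moved} if $X_v\ne x_v$. For an edge $e$ with a moved endpoint, put $\pi_e=\max\{C_e(X),C_e(x)\}$. Select $e$ if an extra coin on its tape is below $\pi_e$. Define
\[
Y=H(x)+\sum_v\big(H_v(X_v)-H_v(x_v)\big)+\sum_{e\text{ selected}}\frac{H_e(X)-H_e(x)}{\pi_e}.
\]
If $\pi_e=0$ then $H_e(X)=H_e(x)=0$, so $\E[Y\mid X]=H(X)$. Write $z=\beta\max\{H_e(X),H_e(x)\}$, so that $\pi_e=1-\e^{-z}$. The variance contributed by $e$ is at most $\beta^{-2}z^2/(\e^z-1)\le\beta^{-2}\pi_e$, because $z^2\le\e^z-2+\e^{-z}$.

A moved vertex $v$ is not frozen, and $X_v$ is an accepted proposal. So w.h.p.\ both $x_v$ and $X_v$ have load $O(\log n)$, and \eqref{eq:W} gives
\[
\sum_{e\ni v}\pi_e\le W_v(X_v)+W_v(x_v)=\tO(1).
\]
This proves the variance bound. It also shows that w.h.p.\ only $\tO(1)$ neighbors $u$ have their extra coin below $C_{uv}(a,c)$ for some candidate $a$ and some $c\in\{x_v,X_v\}$. In run $i$, vertex $v$ asks machine $i$ for their labels and so finds its selected edges. Every vertex then sends its share of $Y$ to machine $i$. An edge with two moved endpoints is split equally between them.
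\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Let $m(\beta)=\E_{\mu_\beta}H$, $H_0=\min_{\mathcal S}H$, and $Q=n\ln|\mathcal A|$. Then $(\ln Z)'=-m$ and $m'=-\Var_{\mu_\beta}H$. We must estimate $\int_{\beta_1}^{\beta_2}m$. Since $m$ is nonincreasing,
\begin{equation}\label{eq:m}
\beta\,(m(\beta)-H_0)\le\int_0^\beta(m-H_0)=\ln\frac{Z(0)}{\e^{\beta H_0}Z(\beta)}\le Q.
\end{equation}

The part of the interval below $\epsilon/(100h)$ contributes at most $\epsilon/100$, and we ignore it. For $\beta\ge Q+\ln(100/\epsilon)$, the number $\e^{\beta H_0}Z(\beta)$ exceeds the number of minimizers of $H$ by at most $\epsilon/100$. So this part of the interval, if present, contributes $H_0$ times its length up to an error $\epsilon/100$, with the convention $0\cdot\infty=0$. One sample taken there reveals $H_0$ with probability at least $0.98$.

Divide the rest into $O(\log^2n)$ blocks $[\beta',\beta'']$ with $\beta'\ge(1-1/\Gamma)\beta''$. By Lemmas~\ref{lem:light} and~\ref{lem:transfer}, we can find for each block a start that is light throughout the block. Condition on these starts. Cut each block into $M\ge Q$ cells of equal width $w\le\beta'/M$. For each cell, perform one run at an independent uniform $\beta$ in the cell, and add $wY$ to the estimate. The runs are done $n$ at a time, with fresh seeds and $k=2$. Machine $i$ chooses and broadcasts the temperature of run $i$. The summands are pairwise independent.

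Suppose first that each run gives an exact sample, and let $d$ be the decrease of $m$ across a cell. Then $\E[wY]$ is the integral of $m$ over the cell, and the law of total variance gives
\[
\Var(wY)\le\tO(n)/M^2+wd+(wd)^2.
\]
The three terms come from Lemma~\ref{lem:energy}, from the sample, and from the choice of $\beta$. By \eqref{eq:m}, the values $wd$ in a block sum to at most $Q/M\le1$. Hence the total variance is $\tO(n)/M$.

In fact the samples have negligible total variation error, and we draw $\beta$ from a grid of polynomially many points in the cell. Changing $\beta$ by $\delta$ changes $\mu_\beta$ by at most $h\delta$ in total variation. So both effects change the mean and variance of $wH(X)$ negligibly. By Chebyshev's inequality, some $M=\tO(n/\epsilon^2)$ gives error at most $\epsilon/4$ with probability $0.9$. There are $\tO(1/\epsilon^2)$ batches, each taking $\tO(1)$ rounds.
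\end{proof}

\subsection{Counting Colorings with Fewer Colors}\label{sec:few}
We now use the Glauber dynamics, which recolors a random vertex with a uniform color not used by its neighbors. The following is the case of full lists in \cite[Theorems 1.3 and 3.1]{Boban}.

\begin{theorem}[\cite{Boban}]\label{thm:boban}
For every $r\ge1$ there are constants $s_0$ and $C$ with the following property. Let $\mu$ be uniform on the proper $q$-colorings of an $n$-vertex graph with degrees at most $\Delta$, where $q-\Delta\ge\max\{s_0,q/r\}$. From any proper coloring, the Glauber dynamics is within distance $\delta$ of $\mu$ after $Cn\log(2n/\delta)$ steps. Moreover, every function $\Psi$ satisfies $\Var_\mu\Psi\le C\sum_v\E\Var(\Psi\mid\sigma_{V\setminus\{v\}})$.
\end{theorem}

Let $q\ge\alpha\Delta$ with $\alpha>1$, and put $s=q-\Delta=\Omega(q)$. If $\Delta\le\log^2n$ we collect the graph at one machine, so assume otherwise. Then Theorem~\ref{thm:boban} applies to every subgraph $(V,F)$ of $G$.

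\begin{lemma}\label{lem:glauber}
Suppose each of $n$ runs has a set $F\subseteq E$, and both endpoints of each edge know whether it is in $F$. Using pairwise independent tapes, in $\tO(1)$ rounds we can w.h.p.\ compute for each run a coloring determined by its tape and $F$, whose law is at negligible distance from uniform on the proper colorings of $(V,F)$. Each vertex also learns which of its edges in $G$ are monochromatic.
\end{lemma}
\begin{proof}
Start with no vertex colored, and update each vertex at the rings of a rate one Poisson clock for time $\Theta(\log n)$. Each update has a list of $\Theta(\log n)$ independent uniform colors, and it takes the first one not currently used by an $F$-neighbor. Each entry is available with probability at least $s/q$, so w.h.p.\ no list runs out. W.h.p.\ all vertices are colored by half time. From then on the process is the Glauber dynamics, and Theorem~\ref{thm:boban} gives the claim about its law.

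The times and lists are on the vertex tapes, so neighbors know them. Call two updates \emph{linked} if their vertices are adjacent in $G$ and their lists intersect. W.h.p.\ each vertex has $O(\log n)$ updates and, since $q\ge\Delta$, each update has at most $d=O(\log^3n)$ links. An update can be performed once the results of its earlier linked updates are known. In each phase we perform all such updates and send their results along all their links. Over all runs, a vertex sends and receives $\tO(n)$ words, so a phase takes $\tO(1)$ rounds.

Given the updates and their lists, the times are independent and uniform. So a path of $\ell$ linked updates has increasing times with probability $1/\ell!$. There are at most $\tO(n)d^{\ell}$ such paths, so w.h.p.\ $O(d)$ phases suffice. Finally, an edge can be monochromatic only if the last updates of its endpoints are linked, in which case both endpoints know both colors.
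\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $Z(F)$ count the proper colorings of $(V,F)$. For $e\notin F$, let $P_e(F)$ be the probability that $e$ is monochromatic in a uniform such coloring. Given all other colors, a vertex takes any particular color with probability at most $1/s$. Hence $P_e(F)\le1/s$. Also $Z(F+e)=(1-P_e(F))Z(F)$. Let $F_t$ contain each edge of $G$ independently with probability $t$. Every function $g$ of the edge set satisfies
\begin{equation}\label{eq:russo}
\frac{d}{dt}\E g(F_t)=\frac1{1-t}\,\E\sum_{e\notin F_t}\big(g(F_t+e)-g(F_t)\big).
\end{equation}

Take $K=\Theta(\log n)$ independent uniform colorings $\sigma^1,\dots,\sigma^K$ of $(V,F)$, and set
\[
Y=\sum_{e\in E}\sum_{j=1}^K\frac1j\,\one[e\text{ is monochromatic in each of }\sigma^1,\dots,\sigma^j].
\]
Let $g(F)=\E[Y\mid F]$ and $\gamma(t)=\E g(F_t)/(1-t)$, so that $0\le\gamma\le2|E|/s=O(n)$. Applying \eqref{eq:russo} to $\ln Z$ and expanding $-\ln(1-P_e)$ shows that $\int_0^1\gamma$ equals $\ln(q^n/Z(E))$ up to the negligible error $|E|s^{-K}$.

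We next bound the variance of $Y$ and the derivative of $\gamma$. Fix $F$, let $d_v$ count the edges at $v$ outside $F$, and put $N_F=|E\setminus F|/s$. Let $I_e$ indicate that $e$ is monochromatic in at least one of the $K$ colorings, and let $J_v=\sum_{e\ni v}I_e$. In one coloring, two given edges at $v$ are both monochromatic with probability at most $1/s^2$. Therefore
\[
\E J_v\le\E J_v^2\le K^2(d_v/s+d_v^2/s^2)=\tO(d_v/s).
\]
Suppose $\psi_e$ depends only on the colors at the ends of $e$, and $|\psi_e|\le a_eI_e$. The variance inequality of Theorem~\ref{thm:boban} tensorizes over the $K$ colorings, so
\begin{equation}\label{eq:poincare}
\Var\sum_e\psi_e\le CK\sum_v\E\Big(\sum_{e\ni v}a_eI_e\Big)^2\le\tO(1)\min\big\{\|a\|_2^2,\ \|a\|_\infty^2N_F\big\}.
\end{equation}
The last step bounds the square by $J_v\sum_{e\ni v}a_e^2$ or by $\|a\|_\infty^2J_v^2$. In particular, $\Var(Y\mid F)=\tO(N_F)$.

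Adding $e\notin F$ amounts to conditioning on $I_e=0$, an event of probability at least $1-K/s\ge1/2$. Thus
\[
\delta_e:=g(F)-g(F+e)=\Cov(Y,I_e)/\Pr[I_e=0].
\]
For real coefficients $c_e$, the sum $\sum_ec_e\delta_e$ is the covariance of $Y$ with $\sum_ec_eI_e/\Pr[I_e=0]$. Apply the Cauchy--Schwarz inequality and \eqref{eq:poincare}, first with $c_e=\delta_e$ and then with $c_e=1$. This gives
\[
\sum_{e\notin F}\delta_e^2=\tO(N_F),\qquad\Big|\sum_{e\notin F}\delta_e\Big|=\tO(N_F).
\]
Now let $F=F_t$, so that $\E N_F=O((1-t)n)$. The Efron--Stein inequality gives $\Var g(F_t)\le t\,\E\sum_{e\notin F_t}\delta_e^2$. Hence the total variance of $Y$ is $\tO((1-t)n)$. By \eqref{eq:russo}, we also have $|\gamma'(t)|\le\tO(n)/(1-t)$.

For $i=0,\dots,M-1$, perform one run with $t_i=i/M$. Its edge tapes determine $F_{t_i}$, and $K$ applications of Lemma~\ref{lem:glauber} with independent seeds give a value $Y_i$. These values are pairwise independent and polynomially bounded, so the errors of the sampler have negligible effect. The estimate $\frac1M\sum_iY_i/(1-t_i)$ has variance $\tO(n)M^{-2}\sum_i(1-t_i)^{-1}=\tO(n/M)$. Its bias as an estimate of $\int_0^1\gamma$ is at most $\frac1M\int_0^{1-1/M}|\gamma'|+O(n/M)=\tO(n/M)$. So $M=\tO(n/\epsilon^2)$ runs suffice, and we perform them $n$ at a time.
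\end{proof}

\subsection{Counting from Random Induced Subgraphs}\label{sec:fast}
To prove Theorem~\ref{thm:fast}, we give each vertex a variable that switches it off at $0$ and on at $1$. Write $N[v]=N(v)\cup\{v\}$. For a constant $0<\eta\le1$, consider the open convex set
\[
\mathcal D_\eta=\Big\{x\in\mathbb C^V:\ \sum_{u\in N[v]}\operatorname{dist}(x_u,[0,1])<\eta\Delta\ \text{ for every }v\Big\}.
\]

\begin{definition}
An \emph{interpolation with slope $B$} is a holomorphic function $f$ on some $\mathcal D_\eta$, real on $[0,1]^V$, such that $f(0)=0$ and $|\partial f/\partial x_v|\le B$ for all $v$. We also require that its Taylor coefficients at $0$ involving only variables in a set $U$ can be computed from $G[U]$.
\end{definition}

The next two lemmas are proved in the appendices. In both, $\Delta$ exceeds a suitable constant, and all constants depend only on $\alpha$.

\begin{lemma}\label{lem:potts}
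In the setting of Theorem~\ref{thm:fast}(a), for every $\beta\in[0,\infty]$ there is an interpolation with slope $O(1)$ and $f(\one)=\ln(Z(\beta)/q^n)$.
\end{lemma}
\begin{lemma}\label{lem:hardcore}
In the setting of Theorem~\ref{thm:fast}(b), there is an interpolation with slope $O(1/\Delta)$ such that $f(\one)$ is the logarithm of the partition function.
\end{lemma}

\subsubsection{A Low Degree Approximation}
Fix an interpolation with $B=O(1)$, and let $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])\le\eta/4\}$. By \cite[Lemma 2.2.3]{Barvinok}, there are $\rho>1$ and a real polynomial $\phi$, depending only on $\eta$, with $\phi(0)=0$, $\phi(1)=1$, and $\phi(z)\in\Omega$ for $|z|\le\rho$. For $S\subseteq V$ with indicator vector $\one_S$, define
\[
P(S)=\sum_{j=0}^L[z^j]\,f(\phi(z)\one_S),
\]
where $[z^j]$ denotes a Taylor coefficient at $0$. Since $|f(t\one)|\le2nB$ on $\Omega$, Cauchy's estimate gives $|P(V)-f(\one)|=O(n\rho^{-L})$. We take $L=O(\log n)$ so that this is negligible.

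Write $P(S)=\sum_{U\subseteq S}\hat P(U)$ by M\"obius inversion. The coefficient $\hat P(U)$ can be computed from $G[U]$. It vanishes for $|U|>L$, because only monomials of $f$ of degree at most $L$ contribute to $P$. Our error will be controlled by the differences
\[
\nabla_W=\sum_{U\supseteq W}\hat P(U)=\sum_{J\subseteq W}(-1)^{|J|}P(V\setminus J).
\]

\begin{lemma}\label{lem:diff}
There is $\Lambda=\Theta(\log^2n)$, with $\Lambda\ge4L$, such that if $\Delta\ge\Lambda$ then for every $j\ge1$,
\[
\sum_{|W|=j}\nabla_W^2\le O(nB^2)\,(\Lambda/\Delta)^{j-1}.
\]
\end{lemma}
\begin{proof}
We may assume $j\le L$. Call a set \emph{sparse} if it has at most $\ell$ vertices in each $N[v]$, where $\ell=L+\Theta(\log n)$. Put $\Lambda=256\ell^2/\eta^2$ and $\varrho=\eta\Delta/(4\ell)\ge4$. Fix $t\in\Omega$ and $v\in V$. For $\zeta$ with $\zeta_v=0$, expand
\[
g(\zeta)=f(t\one+\zeta)-f(t\one_{V\setminus\{v\}}+\zeta)=\sum_{\mathbf m}c_{\mathbf m}\zeta^{\mathbf m},
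\qquad\text{and let}\quad E_U=\sum_{\operatorname{supp}\mathbf m=U}|c_{\mathbf m}|^2\varrho^{2|\mathbf m|}.
\]
Suppose $\zeta$ is supported on a sparse set $S\not\ni v$ and $\|\zeta\|_\infty\le\varrho$. Then both arguments of $f$ lie in $\mathcal D_\eta$, so $|g(\zeta)|\le2B$. Parseval's identity gives $\sum_{U\subseteq S}E_U\le4B^2$.

Let $S$ contain each vertex other than $v$ independently with probability $1/(\Delta+1)$. Conditioned on containing a given set of at most $L$ vertices, $S$ is sparse with probability at least $1/2$, by Chernoff and union bounds. Averaging the last inequality over sparse $S$ gives
\[
\sum_{|U|=j-1}E_U\le8B^2(\Delta+1)^{j-1}.
\]

Define $\nabla_W(t)=\sum_{J\subseteq W}(-1)^{|J|}f(t\one_{V\setminus J})$. Let $W=U\cup\{v\}$ with $v\notin U$ and $|U|=j-1$. The set $U$ is sparse, so
\[
\nabla_W(t)=\sum_{J\subseteq U}(-1)^{|J|}g(-t\one_J)=\pm\sum_{\operatorname{supp}\mathbf m=U}c_{\mathbf m}(-t)^{|\mathbf m|}.
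\]
Since $\sum_{i\ge1}(|t|/\varrho)^{2i}\le8/\varrho^2$, the Cauchy--Schwarz inequality gives $|\nabla_W(t)|^2\le E_U(8/\varrho^2)^{j-1}$. Now sum over $U$ and $v$, and use $8(\Delta+1)/\varrho^2\le\Lambda/\Delta$. We obtain
\[
\sum_{|W|=j}|\nabla_W(t)|^2\le8nB^2(\Lambda/\Delta)^{j-1}\qquad\text{for all }t\in\Omega.
\]
Finally, the vector $(\nabla_W)_{|W|=j}$ is the sum of the first $L+1$ Taylor coefficients of $z\mapsto(\nabla_W(\phi(z)))_{|W|=j}$. By Cauchy's estimate, its Euclidean norm is at most $\rho/(\rho-1)$ times the largest norm of this function on $|z|=\rho$.
\end{proof}

\subsubsection{Algorithm}
The algorithm has a parameter $R\ge\Lambda^2$ and takes $\tO(R)$ rounds. If $\Delta\le4R$, we collect the graph at one machine. Otherwise, let $r\ge2$ be the power of two with $r^2R\le\Delta<4r^2R$. Put $a=\Lambda r$, and let $k$ be the largest integer with $a^k\le n$. Since $a^2\le r^2R\le n$, we have $k\ge2$. There are $M=O(\log n)$ independent phases.

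\paragraph*{Distributing Subgraphs}
In each phase, machine $i$ is assigned a set $S_i$. Every vertex joins each $S_i$ with probability $1/r$, using its own seed, which it broadcasts. We take these seeds to be $k_0$-wise independent across $i$, for a large even constant $k_0$. Everyone now knows all the sets. Each $v\in S_i$ sends its neighbors in $S_i$ to machine $i$, which thus learns $G[S_i]$.

Different vertices choose independently. So w.h.p.\ every $G[S_i]$ has $O(n/r)$ vertices and maximum degree $O(\Delta/r)$. As $n/r\ge\sqrt n$, the $k_0$-th moment inequality shows that w.h.p.\ every vertex lies in $O(n/r)$ sets. Each machine therefore sends and receives $O(n\Delta/r^2)=O(nR)$ words, which takes $O(R)$ rounds.

\paragraph*{Weighting the Terms}
For the sets of one phase, define
\[
y_W=\frac1n\sum_i\prod_{v\in W}\big(r\one[v\in S_i]-1\big),\qquad
\omega(U)=\frac{r^{|U|}}n\,|\{i:U\subseteq S_i\}|=\sum_{W\subseteq U}y_W.
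\]
For a function $g$ on vertex sets, write $\langle g\rangle=\sum_U\hat P(U)g(U)$. Our target is $\langle1\rangle=P(V)$. If $g$ is known to everyone, then the machines can compute $\langle g\omega\rangle$: machine $i$ contributes $\frac1n\sum_{U\subseteq S_i}\hat P(U)g(U)r^{|U|}$.

\paragraph*{Correcting the Estimate}
The simple estimate $\langle\omega\rangle$ has error $\sum_{W\ne\emptyset}y_W\nabla_W$, in which small sets $W$ are the most harmful. We use each phase to estimate and subtract this part of the error of the previous one. In phase $m$, split
\[
\omega_m=1+\mathrm{lo}_m+\mathrm{hi}_m,
\]
where $\mathrm{lo}_m(U)$ sums $y_W$ over $W\subseteq U$ with $1\le|W|\le k$, and $\mathrm{hi}_m(U)$ sums over those with $|W|>k$. Put $g_0=1$ and $g_m=-g_{m-1}\mathrm{lo}_m$. These functions depend only on the seeds, so everyone knows them. The output is
\[
\tilde P=\sum_{m=1}^M\langle g_{m-1}\omega_m\rangle.
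\]
Every machine's contribution has absolute value at most $\exp(\mathrm{polylog}(n))$. It can therefore be sent to one machine in $\tO(1)$ words with negligible rounding error.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Since $g_{m-1}\omega_m=g_{m-1}-g_m+g_{m-1}\mathrm{hi}_m$, we have
\begin{equation}\label{eq:err}
\tilde P-P(V)=-\langle g_M\rangle+\sum_{m=1}^M\langle g_{m-1}\mathrm{hi}_m\rangle.
\end{equation}
The factors $r\one[v\in S_i]-1$ have mean $0$ and variance $r-1$. They are independent across $v$ and pairwise independent across $i$. So for nonempty $W$ and $W'$,
\[
\E[y_Wy_{W'}]=\one[W=W']\,(r-1)^{|W|}/n.
\]
Marking phases by superscripts and expanding the products gives
\[
\langle g_{m-1}\mathrm{hi}_m\rangle=\pm\sum_{W_1,\dots,W_m}\nabla_{W_1\cup\dots\cup W_m}\,y^{(1)}_{W_1}\cdots y^{(m)}_{W_m},
\]
where $1\le|W_l|\le k$ for $l<m$, and $|W_m|>k$. The terms of this sum are orthogonal.

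Group the terms by their union $W$, which we may assume has size $j$ with $k<j\le L$. For $l<m$, the sum of $\E y_{W_l}^2$ over the allowed $W_l\subseteq W$ is at most
\[
\frac1n\sum_{i=1}^k(Lr)^i\le\frac{2a^k}{n}\Big(\frac L\Lambda\Big)^k\le\frac14.
\]
For $l=m$, the corresponding sum is at most $r^j/n$. Put $\delta=\Lambda^2/R\le1$, so that $1/\Delta\le\delta/a^2$. Lemma~\ref{lem:diff} now gives
\[
\E\langle g_{m-1}\mathrm{hi}_m\rangle^2\le O(4^{-m}B^2)\,r\sum_{j>k}\Big(\frac a\Delta\Big)^{j-1}=O\big(4^{-m}B^2a^{1-k}\delta^k\big).
\]
In the same way, $\E\langle g_M\rangle^2\le4^{-M}\sum_{W\ne\emptyset}\nabla_W^2=O(4^{-M}n)$, which is negligible. By \eqref{eq:err} and the triangle inequality in $L^2$, up to a negligible term,
\[
\E\big(\tilde P-f(\one)\big)^2=O\big(B^2a^{1-k}\delta^k\big).
\]

Recall that $k\ge2$ and $a^{k+1}>n$. In part (a), $B=O(1)$ by Lemma~\ref{lem:potts}. Since $a^{1-k}\le n^{-(k-1)/(k+1)}\le n^{-1/3}$, the mean squared error is $O(n^{-1/3}\delta^2)$. We take $R=\Theta(\Lambda^2(1+n^{-1/6}/\epsilon))$.

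In part (b), $B=O(1/\Delta)=O(\delta/a^2)$ by Lemma~\ref{lem:hardcore}. The mean squared error is $O(a^{-k-3}\delta^{k+2})=O(\delta^4/n)$. We take $R=\Theta(\Lambda^2(1+(n\epsilon^2)^{-1/4}))$.

With large enough constants, the mean squared error is at most $\epsilon^2/100$ in both cases. Markov's inequality completes the proof.
\end{proof}

\section{Conclusion}
Approximate counting in the \cc{} does not need the factor $n^{1/3}$ for colorings with $q\ge\alpha\Delta$ and $\alpha>1$, or for rapidly mixing local Gibbs distributions with shared vertex weights. For $\alpha>2$, and for the hardcore model a constant factor below its threshold, even polynomially small error costs only polylogarithmically many rounds. This is consistent with the reduction from triangle detection in \cite{Sobel}, which needs $\epsilon=O(n^{-2})$. It remains open whether $n$ fully independent colorings can be drawn in $\tO(1)$ rounds from private coins, whether Corollary~\ref{cor:count} holds with private vertex weights, and whether Theorem~\ref{thm:fast}(a) extends to every $\alpha>1$.

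\appendix
\section{An Interpolation for the Potts Model}
\begin{proof}[Proof of Lemma~\ref{lem:potts}]
Let $f$ be the multilinear polynomial with $f(\one_S)=\ln(Z_{G[S]}(\beta)/q^{|S|})$ for all $S\subseteq V$. Only the slope bound needs proof. Put $s=q-\Delta\ge q/2$. For large $\Delta$, we have $\Delta/(s-1)\le\gamma$ for a constant $\gamma<1$. Let $\theta>0$ be a small constant, and let $\eta=\theta^2$. Fix $x^*\in\mathcal D_\eta$, and write $d_u=\operatorname{dist}(x^*_u,[0,1])$, $d^W=\prod_{u\in W}d_u$, and $\partial_W=\prod_{u\in W}\partial/\partial x_u$.

\emph{An auxiliary model.} Add a blank label $\star$. Let $A(a,c)=\e^{-\beta}$ if $a=c\ne\star$, and $A(a,c)=1$ otherwise. For $x\in[0,1]^V$, vertex $u$ gives weight $1-x_u$ to $\star$ and weight $x_u/q$ to each color. A \emph{boundary condition} for $U\subseteq V$ puts a label on the outer end of each edge leaving $U$, separately for each edge. Given a boundary condition and a root $v\in U$, let $Z^c(x)$ be the partition function on $U\setminus\{v\}$ when all edges to $v$ carry the label $c$. It is positive because $q>\Delta$. Set $\ell^{c,c'}=\ln(Z^c/Z^{c'})$.

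Let $M_{U,v}(W)$ be the maximum of $|\partial_W\ell^{c,c'}(x)|$ over all boundary conditions, labels $c,c'$, and $x\in[0,1]^V$. We prove by induction on $|U|$ that
\begin{equation}\label{eq:claim}
\sum_{W\ne\emptyset}d^WM_{U,v}(W)\le\theta.
\end{equation}
If $v$ has no neighbor in $U$, then $\ell^{c,c'}=0$ and there is nothing to prove.

\emph{The recursion.} Change the labels on the edges at $v$ from $c'$ to $c$, one at a time. This writes $\ell^{c,c'}$ as a sum with one term for each neighbor $u\in U$. To describe this term, consider $U\setminus\{v\}$ with the boundary condition at the moment of the change, but with $\star$ on the edge $vu$. Let $\xi_a(x)$ be the function $\ell^{a,\star}$ of this system with root $u$. It does not depend on $x_u$, and $\xi_\star=0$. Let $b_a$ be the weight that color $a$ at $u$ receives from the boundary. The marginal distribution at $u$ is
\[
\nu_a=\frac{x_ub_a\e^{\xi_a}}{q(1-x_u)+x_u\sum_{a'\in[q]}b_{a'}\e^{\xi_{a'}}}\qquad(a\in[q]),
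\]
with the remaining mass on $\star$. The term for $u$ is
\[
\Phi(x_u,\xi)=\ln\sum_a\nu_aA(a,c)-\ln\sum_a\nu_aA(a,c'),
\]
where the sums include $\star$. The number $b_a\e^{\xi_a}$ is the expectation of a product of at most $\Delta$ factors $A(a,\cdot)$, under a distribution that does not depend on $a$. In every outcome, this product equals $1$ for at least $s$ colors $a$. Hence $b_a\e^{\xi_a}\le1$, the denominator above is at least $s$, and $\nu_a\le1/s$ for $a\in[q]$.

\emph{Derivatives of $\Phi$.} Measure a direction $\zeta$ with $\zeta_\star=0$ by $\|\zeta\|=\max_{a,a'}|\zeta_a-\zeta_{a'}|$, which is at least $\|\zeta\|_\infty$. Since $\xi_a-\xi_{a'}=\ell^{a,a'}$, we have $\|\partial_W\xi\|\le M_{U\setminus\{v\},u}(W)$.

The derivative of $\Phi$ in direction $\zeta$ is $\E_{\nu^c}\zeta-\E_{\nu^{c'}}\zeta$, where $\nu^c_a\propto\nu_aA(a,c)$. Suppose without loss of generality that $\nu^c$ has the smaller normalizing constant. If $c=\star$, the two distributions coincide. Otherwise $\nu^c_a\ge\nu^{c'}_a$ for all $a\ne c$, so their total variation distance is at most $\nu^{c'}_c\le1/(s-1)$. Thus the first derivative of $\Phi$ in $\xi$ has norm at most $1/(s-1)$.

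Now move $x_u$ and each $\xi_a$, $a\in[q]$, by a complex amount of size at most $1/100$. The denominator of $\nu_a$ moves by at most $q/25$. So $|\nu_a|\le2/s$ for $a\in[q]$, and $\Phi$ remains holomorphic with $|\Phi|=O(1/s)$. By Cauchy's estimates, the $j$-th derivatives in $\xi$ of both $\Phi$ and $\partial\Phi/\partial x_u$ have norm at most $j!\,C^{j+1}/s$, for all $j\ge0$ and an absolute constant $C$.

\emph{The induction step.} Suppose $u\notin W$. By the chain rule, $\partial_W[\Phi(x_u,\xi(x))]$ is a sum over the partitions $\{W_1,\dots,W_j\}$ of $W$. Each summand is the $j$-th derivative of $\Phi$ applied to $\partial_{W_1}\xi,\dots,\partial_{W_j}\xi$. If $u\in W$, the same holds with $\partial\Phi/\partial x_u$ and $W\setminus\{u\}$. By induction, the sum of $\prod_id^{W_i}M_{U\setminus\{v\},u}(W_i)$ over unordered families of $j$ disjoint nonempty sets is at most $\theta^j/j!$. Our derivative bounds are uniform in $x$, the labels, and the boundary condition. Therefore
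\begin{align*}
\sum_{W\ne\emptyset}d^WM_{U,v}(W)&\le\sum_{u\in N(v)\cap U}\Big(\frac{\theta}{s-1}+\frac Cs\sum_{j\ge2}(C\theta)^j+\frac{Cd_u}s\sum_{j\ge0}(C\theta)^j\Big)\\
&\le\gamma\theta+O(\theta^2+\eta)\le\theta
\end{align*}
when $\theta$ is small enough. This proves \eqref{eq:claim}.

\emph{The slope of $f$.} Take $U=V$ with root $v$, and let $\Psi(x)=\ln\big(\frac1q\sum_{a\in[q]}\exp\ell^{a,\star}(x)\big)$. This function agrees with $\partial f/\partial x_v$ on $\{0,1\}^V$. The argument of the logarithm lies in $[1/2,1]$. So the same use of Cauchy's estimates, the chain rule, and \eqref{eq:claim} gives
\[
\sum_{W\subseteq V}d^W\max_{[0,1]^V}|\partial_W\Psi|=O(1).
\]
A mixed difference of $\Psi$ on the Boolean cube in the directions $W$ is an average of values of $\partial_W\Psi$. On $[0,1]^V$, the multilinear function $\partial_W(\partial f/\partial x_v)$ is an average of such mixed differences. Now expand $\partial f/\partial x_v$ around the point of $[0,1]^V$ nearest to $x^*$. Its absolute value at $x^*$ is at most the last displayed sum, which is $O(1)$.
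\end{proof}

\section{An Interpolation for the Hardcore Model}
\begin{proof}[Proof of Lemma~\ref{lem:hardcore}]
Since $\Delta\lambda_c(\Delta)\to\e$, for large $\Delta$ we have $(1+\lambda)\lambda\Delta\le\gamma^2\e$ for a constant $\gamma<1$. Again let $\theta$ be a small constant, and let $\eta=\theta^2$. Define $Z_U(x)=\sum_I\prod_{u\in I}\lambda x_u$, summed over the independent sets of $G[U]$. For $v\in U$ with neighbors $u_1,\dots,u_d$ in $U$, put $U_i=U\setminus\{v,u_1,\dots,u_{i-1}\}$. Define recursively, using principal roots,
\[
s_{U,v}=\prod_{i=1}^d(1+w_i)^{-1/2},\qquad w_i=\lambda x_{u_i}s_{U_i,u_i}^2.
\]
Fix $x\in\mathcal D_\eta$. A bar denotes the value at the nearest point $\bar x\in[0,1]^V$, so $0<\bar s_{U,v}\le1$. We show by induction on $|U|$ that $s_{U,v}$ is well defined and $|s_{U,v}-\bar s_{U,v}|\le\theta$.

This is trivial if $d=0$. Otherwise write $s_i=s_{U_i,u_i}$. By induction $|s_i|\le2$, so $|w_i|\le4\lambda(1+\eta\Delta)\le1/2$ and the roots are defined. Let $\bar w=\sum_i\bar w_i\le\e$. The Cauchy--Schwarz inequality gives $\sum_i\lambda\bar x_{u_i}\bar s_i\le\sqrt{\lambda\Delta\bar w}$. Hence
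\[
\sum_i|w_i-\bar w_i|\le\sum_i\lambda\big(2\theta\bar x_{u_i}\bar s_i+\theta^2+4|x_{u_i}-\bar x_{u_i}|\big)\le2\theta\sqrt{\lambda\Delta\bar w}+O(\theta^2).
\]
As $\bar w_i\ge0$, it follows that $|s_{U,v}/\bar s_{U,v}-1|\le\theta\sqrt{\lambda\Delta\bar w}+O(\theta^2)$. Put $z=\bar w/(1+\lambda)$. Since $\bar w_i\le\lambda$, we have $\bar s_{U,v}\le\e^{-z/2}$. Using $z\e^{1-z}\le1$, we conclude that
\[
|s_{U,v}-\bar s_{U,v}|\le\gamma\theta\sqrt{z\e^{1-z}}+O(\theta^2)\le\theta
\]
for small $\theta$. This completes the induction.

We have $Z_U=Z_{U\setminus\{v\}}+\lambda x_vZ_{U\setminus N[v]}$ and $|\lambda x_vs_{U,v}^2|\le1/2$. A second induction, telescoping over $u_1,\dots,u_d$, therefore gives
\[
s_{U,v}^2=\frac{Z_{U\setminus N[v]}}{Z_{U\setminus\{v\}}},\qquad Z_U=Z_{U\setminus\{v\}}\,(1+\lambda x_vs_{U,v}^2)\ne0.
\]
So $f=\ln Z_V$, with $f(0)=0$, is holomorphic on the convex set $\mathcal D_\eta$. Its restriction to the variables in $U$ is $\ln Z_U$, which depends only on $G[U]$. Finally,
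\[
\Big|\frac{\partial f}{\partial x_v}\Big|=\Big|\frac{\lambda s_{V,v}^2}{1+\lambda x_vs_{V,v}^2}\Big|\le8\lambda=O(1/\Delta).\qedhere
\]
\end{proof}
\end{document}
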